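# Rigidity of the Symmetric Second-Order Subdifferential for Conic Penalty Functions and Applications to Optimality Conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask whether the symmetric second-order subdifferential of a $C^{1,1}$ function at a point says more about optimality than the generalized Hessian. We first show that a positivity test is the weakest condition for a strict local minimizer of order two that can be based on the gradient and the generalized Hessian. We then prove a rigidity theorem. Let $h$ be a quadratic form plus a nonzero multiple of $d_K^2\circ B$, where $B$ is a linear surjection onto $\mathbb R^m$, $m\ge2$, and $K$ is any closed convex pointed cone with interior. Every $C^{1,1}$ function whose symmetric second-order subdifferential at one point equals that of $h$ at the origin has $h(x)$ or $h(-x)$ as its second-order term there. The result is stable under small perturbations and fails for $m=1$. For such subdifferentials we obtain the weakest sufficient condition, which can hold when the positivity test fails, and no-gap conditions under regular $C^2$ equality constraints. We apply them to a penalized discrete optimal control problem.

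**Mathematics Subject Classification.** 49J52, 49J53, 49K21, 90C46.

**Keywords.** Symmetric second-order subdifferential, Generalized Hessian, Second-order optimality condition, Conic penalty function, Rigidity.

## 1. Introduction

Second-order conditions for functions with Lipschitz gradients have been studied with several substitutes for the Hessian. Hiriart-Urruty et al. [7] used the generalized Hessian. Huy and Tuyen [8] introduced the symmetric second-order subdifferential $\partial_S^2f$ and combined it with second-order tangent sets and asymptotic cones. Thuy and Toan [17] carried this approach to functional constraints and discrete optimal control. One motivation was that $\partial_S^2f$ can be strictly smaller than the generalized Hessian.

Poliquin and Rockafellar [14] showed that positive definiteness of the limiting second-order subdifferential characterizes tilt stability. Conditions for ordinary minimizers, using this subdifferential or its variants, were obtained by Chieu et al. [1], Khanh et al. [10] and Huyen et al. [9].

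The conditions in [8,17] involve $\partial_S^2f(z_0)$ only through the least and the greatest of the numbers $\langle z^*,v\rangle$ with $z^*\in\partial_S^2f(z_0)(v)$. Convexification does not change these numbers, so the generalized Hessian gives the same conditions. This raises a question that seems not to have been considered: *can the smaller object certify optimality when the generalized Hessian cannot?*

We show that it can. Theorem 3.1 determines exactly what the generalized Hessian certifies. Theorem 3.3, the main result, treats the case where $\partial_S^2f(z_0)$ is that of a quadratic form plus a squared distance to a proper cone of dimension at least two, composed with a linear surjection. In this case $\partial_S^2f(z_0)$ determines the second-order expansion of $f$ up to the reflection $x\mapsto-x$. The cone may be nonpolyhedral, and nothing beyond $C^{1,1}$ is assumed about $f$. Theorem 3.5 gives the resulting optimality conditions. We do not classify all subdifferentials with this determining property.

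The closest results known to us are of other kinds. Rockafellar and Zagrodny [16] obtained an inclusion of the graphical derivative of a subgradient mapping in its coderivative. Dontchev and Rockafellar [6] computed the coderivative for polyhedral sets. Determination theorems such as [5] use data on the whole domain. Our proof follows the scheme, familiar in regularity theory, of a blow-up argument and a Liouville theorem. It borrows sup-convolutions and the stability of supergradients from viscosity theory [4], and it uses the mean value inequality of Clarke and Ledyaev [2]. The Liouville theorem was suggested by the rigidity of order isomorphisms [13,18], although those results are not used.

Section 2 contains the auxiliary results, Section 3 the main theorems, and Section 4 an example and the control application.

## 2. Preliminaries and Auxiliary Results

### 2.1. Preliminaries

We follow [11,15]. The closed unit ball is $\mathbb B$. A cone $K\subset\mathbb R^m$ is *proper* if it is closed, convex and pointed and has nonempty interior. We write $\delta_K$ for its indicator, $d_K$ for the distance to it, and
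$$K^*=\{b:\langle b,a\rangle\ge0\ \ \forall a\in K\},\qquad \phi_K=\tfrac12d_K^2 .$$
A function $w$ is *$K$-increasing* if $w(x)\le w(x')$ whenever $x'-x\in K$.

A *supergradient* of $w$ at $x$ is a vector $q$ with $w(x')\le w(x)+\langle q,x'-x\rangle+o(|x'-x|)$. It is *proximal* if the remainder can be taken to be $O(|x'-x|^2)$. For locally Lipschitz $w$, the set $\partial^+w(x)$ consists of the limits of supergradients at points tending to $x$, and $\partial w=-\partial^+(-w)$. For $f$ of class $C^{1,1}$ near $z$, put
$$\partial^2f(z)(v)=\partial\langle v,\nabla f\rangle(z),\qquad \partial_S^2f(z)(v)=\partial\langle v,\nabla f\rangle(z)\cup\partial^+\langle v,\nabla f\rangle(z).$$
The generalized Hessian $\partial_C^2f(z)$ is the convex hull of the limits of Hessians at points tending to $z$. It satisfies
$$\operatorname{conv}\partial_S^2f(z)(v)=\partial_C^2f(z)v. \tag{1}$$
The set
$$\mathcal G(f,z)=\{(v,z^*):|v|=1,\ z^*\in\partial_S^2f(z)(v)\}$$
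is compact and upper semicontinuous in $z$. Replacing $f$ by $f(-\,\cdot)$ interchanges the two parts of $\partial_S^2f(0)$ and leaves their union unchanged.

Let $\varphi$ and $\Phi$ be $C^2$, with $\Phi(z_0)=0$ and $B=\nabla\Phi(z_0)$ surjective. Let $\chi$ be $C^{1,1}$ with $\nabla\chi(0)=0$. The rules in [11, Proposition 1.121 and Theorem 1.127], applied to $\pm v$, give
$$\partial_S^2(\varphi+\chi\circ\Phi)(z_0)(v)=\nabla^2\varphi(z_0)v+B^T\partial_S^2\chi(0)(Bv). \tag{2}$$

Let $\psi$ be proper, lower semicontinuous and convex. We call $(q,p)$ an *inner normal* of $\psi$ if, at some $(x,y)\in\operatorname{gph}\partial\psi$,
$$\langle p,y'-y\rangle\le\langle q,x'-x\rangle+o(|x'-x|+|y'-y|),\qquad (x',y')\in\operatorname{gph}\partial\psi .$$
Let $u(\zeta)=\min_x\{\psi(x)+\frac12|x-\zeta|^2\}$ be the Moreau envelope. The map $\zeta\mapsto(\zeta-\nabla u(\zeta),\nabla u(\zeta))$ is a bi-Lipschitz bijection onto $\operatorname{gph}\partial\psi$. Hence
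$$(q,p)\text{ is an inner normal of }\psi\iff q\text{ is a supergradient of }\langle p+q,\nabla u\rangle\text{ at some point.} \tag{3}$$
Every convex function with a $1$-Lipschitz gradient is such an envelope [12].

We use the following case of the Clarke–Ledyaev inequality [2]; see also [3, Section 3.2].

**Proposition 2.1.** *Let $U\subset\mathbb R^m$ be open and convex, and let $w:U\to[-\infty,\infty)$ be upper semicontinuous and finite at $x$. Let $\Sigma$ be a nonempty compact convex set with $x+\Sigma\subset U$ and $w(x+s)<w(x)$ for all $s\in\Sigma$. For each $\eta>0$, there is a point $x'$ within $\eta$ of $\operatorname{conv}(\{x\}\cup(x+\Sigma))$ such that $w(x')>w(x)-\eta$ and $w$ has a proximal supergradient $q$ at $x'$ with $\langle q,s\rangle<0$ for all $s\in\Sigma$.*

In particular, if $a\in K$ and all supergradients of $w$ near the segment $[x,x+a]$ belong to $K^*$, then $w(x)\le w(x+a)$.

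### 2.2. Auxiliary Results

The first lemma is a slowly varying version of the logarithmic oscillation in [17, Example 4.1].

**Lemma 2.2.** *Let $\mathcal M$ be a compact convex set of symmetric matrices, let $M\in\mathcal M$, and let $t_k\downarrow0$ with $t_{k+1}/t_k\to0$. There is a function $g$ of class $C^{1,1}$ near $0$ such that $g(0)=0$, $\nabla g(0)=0$,*
$$\partial_C^2g(0)=\mathcal M,\qquad \partial_S^2g(0)(v)=\mathcal Mv\quad\forall v,$$
*and $g(x)=\frac12\langle Mx,x\rangle$ whenever $|x|=t_k$.*

*Proof.* Choose $M_k\in\mathcal M$ having every point of $\mathcal M$ as a cluster point. Choose $\beta\in C_c^\infty(0,1)$ with range $[0,1]$. With $s_k=-\ln t_k$, put
$$\Gamma(s)=M+\beta\Big(\frac{s-s_k}{s_{k+1}-s_k}\Big)(M_k-M)\quad(s_k\le s\le s_{k+1}),$$
and let $g(x)=\frac12\langle\Gamma(-\ln|x|)x,x\rangle$. Since $\Gamma',\Gamma''\to0$ at infinity, $\nabla^2g(x)=\Gamma(-\ln|x|)+o(1)$ as $x\to0$. Thus $g$ is $C^{1,1}$ near $0$, and the cluster points of its Hessians form $\mathcal M$. Consequently $\partial_C^2g(0)=\mathcal M$ and $\mathcal Mv\subset\partial_S^2g(0)(v)$. The reverse inclusion follows from (1). □

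From now on $K\subset\mathbb R^m$ is a proper cone.

**Definition 2.3.** A pair $(q,p)$ is *$K$-compatible* if it has the following properties.

(C1) If $p\in\operatorname{int}K$, then $q\in K^*$. If $q\in\operatorname{int}K^*$, then $p\in K$.

(C2) If $p\notin K\cup(-K)$ and $q\notin K^*\cup(-K^*)$, there are unit vectors $a\in K$ and $b\in K^*$ with $\langle a,b\rangle=\langle q,a\rangle=\langle p,b\rangle=0$.

**Lemma 2.4.** (a) *If $q\in\partial_S^2\phi_K(0)(v)$, then $0\le\langle q,v\rangle\le|v|^2$ and $(q,v-q)$ is $K$-compatible.*

(b) *If $q\in K^*$ and $p\in K$, then $\langle p+q,\nabla\phi_K(\zeta)\rangle\le\langle q,\zeta\rangle$ for all $\zeta$. In particular, $q\in\partial^+\langle p+q,\nabla\phi_K\rangle(0)$.*

*Proof.* The function $\phi_K$ is the envelope of $\delta_K$, and
$$\operatorname{gph}\partial\delta_K=\{(a,-b):a\in K,\ b\in K^*,\ \langle a,b\rangle=0\}.$$
Writing $\zeta=a-b$ and $\nabla\phi_K(\zeta)=-b$ gives (b). The inequalities in (a) follow from (1), since the Hessians of $\phi_K$ lie between $0$ and $I$.

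Put $p=v-q$. By (3), $(q,p)=\lim s(q_j,p_j)$, where $s=\pm1$ is fixed and $(q_j,p_j)$ is an inner normal of $\delta_K$ at some point $(a_j,-b_j)$. Varying $a_j$ and $b_j$ separately gives
$$\langle q_j,a_j\rangle=\langle p_j,b_j\rangle=0,\qquad q_j\in(K\cap b_j^\perp)^*,\qquad p_j\in(K^*\cap a_j^\perp)^*.$$

Suppose that $p\in\operatorname{int}K$. For large $j$ we have $b_j=0$, so $q_j\in K^*\cap a_j^\perp$ and $\langle p_j,q_j\rangle\ge0$. If $s=1$, then $q\in K^*$. If $s=-1$, then $-p_j\in\operatorname{int}K$, which forces $q_j=0$. The other half of (C1) is symmetric.

Under the assumptions of (C2), $p_j\notin K$ and $q_j\notin K^*$ for large $j$. Hence $a_j\neq0$ and $b_j\ne0$. Normalizing these vectors and passing to a limit proves (C2). □

The next lemma is the Liouville theorem behind our main result.

**Lemma 2.5.** *Let $m\ge2$, and let $\psi$ be a proper lower semicontinuous convex function on $\mathbb R^m$ with $\min\psi=\psi(0)=0$. Suppose that all inner normals of $\psi$ are $K$-compatible and that*
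$$0\notin\partial\psi(-a)\quad\forall a\in K\setminus\{0\},\qquad \partial\psi(0)\cap K^*=\{0\}. \tag{4}$$
*Then $\psi=\delta_K$.*

*Proof.* The function $x\mapsto\psi^*(-x)$ satisfies the same hypotheses with $K^*$ in place of $K$, because its inner normals are those of $\psi$ with the components interchanged. It therefore suffices to prove that $\operatorname{dom}\psi\subset K$. This gives $\psi\ge\delta_K$, and the dual statement gives $\psi^*\ge\delta_{-K^*}$, that is, $\psi\le\delta_K$. Put
$$D=\operatorname{int}\operatorname{dom}\psi,\qquad w_p(x)=\sup\{\langle p,y\rangle:y\in\partial\psi(x)\},\qquad \sup\emptyset=-\infty.$$

*Step 1: there is a point $e\in D\cap\operatorname{int}K$.* If $\operatorname{dom}\psi$ missed $\operatorname{int}K$, separation would give a nonzero $b\in K^*$ that is nonpositive on $\operatorname{dom}\psi$. Then $b\in\partial\psi(0)$, contrary to (4). So we can choose $e\in\operatorname{ri}\operatorname{dom}\psi\cap\operatorname{int}K$.

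Let $V=\operatorname{span}\operatorname{dom}\psi$. On $\operatorname{ri}\operatorname{dom}\psi$, the function $w_e=\psi'(\cdot\,;e)$ is locally bounded and upper semicontinuous, and its supremum is attained. For large $L$, the function $w_e-L|\cdot-e|^2$ has a local maximum relative to $V$. This yields a vector $q$ such that $(q+b,e)$ is an inner normal for every $b\in V^\perp$. By (C1), $q+V^\perp\subset K^*$. Since $K^*$ is pointed, $V=\mathbb R^m$ and $e\in D$.

*Step 2: monotonicity near the origin.* Given $p_*\in D$, choose $\rho>0$ with $p_*+5\rho\mathbb B\subset D$. Let $R$ be the maximum of $\psi$ on this ball, and let $U=\{|x|<3\rho\}$. The subgradient inequality at the points of $x+p+\rho\mathbb B$ gives
$$\langle p,y\rangle\le R-\rho|y|\qquad(x\in U,\ y\in\partial\psi(x),\ |p-p_*|<\rho). \tag{5}$$
For these $p$, the function $w_p$ is therefore bounded above and upper semicontinuous on $U$, and its supremum is attained when $\partial\psi(x)\neq\emptyset$. Each supergradient $q$ of $w_p$ gives an inner normal $(q,p)$.

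By (C1) and Proposition 2.1, $w_p$ is $K$-increasing on $U$ if also $p\in\operatorname{int}K$. The same holds for $p\in K$ with $|p-p_*|<\rho$. Indeed, on that ball $p\mapsto w_p(x)$ is either identically $-\infty$ or finite and convex.

Taking $p=p_*=e$ gives $w_e\ge w_e(0)\ge0$ on $K\cap U$. Thus $K\cap U\subset\operatorname{dom}\psi$, and every $p\in\operatorname{int}K$ has a positive multiple in $D$.

Choose differentiability points $x_j\in\operatorname{int}K$ of $\psi$ with $x_j\to0$, and put $y_j=\nabla\psi(x_j)$. For each $p\in\operatorname{int}K$, monotonicity gives $\langle p,y_j\rangle\ge0$ for large $j$. By (5) with $p=e$, the sequence $y_j$ is bounded. Its cluster points lie in $\partial\psi(0)\cap K^*$, so $y_j\to0$.

*Step 3: the setting for a contradiction.* Suppose that $\operatorname{dom}\psi\not\subset K$. Then $D$ meets the boundary of $K$. Points with a unique supporting hyperplane are dense in that boundary, and $m\ge2$. Hence there are a nonzero $p_0\in D\cap K$ and a unit vector $b_0$ with
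$$K^*\cap p_0^\perp=\mathbb R_+b_0.$$
Take $\rho$ and $U$ from Step 2 with $p_*=p_0$, and put
$$F=K\cap b_0^\perp,\qquad w=w_{p_0},\qquad Y(x)=\{y\in\partial\psi(x):\langle p_0,y\rangle=w(x)\}.$$
Fix $\bar b\in\operatorname{int}K^*$ so large that $K_1=\{a\in K:\langle\bar b,a\rangle=1\}\subset\rho\mathbb B$. For large $j$, Step 2 gives
$$\langle p,y_j-y\rangle\ge0\qquad\big(x\in U\cap(x_j-K),\ y\in\partial\psi(x),\ p\in K,\ |p-p_0|<\rho\big). \tag{6}$$
We shall also use the fact that a linear form which vanishes at $p_0$ and is nonnegative on $K$ near $p_0$ belongs to $\mathbb R_+b_0$.

*Step 4: for each $\eta\in(0,\rho)$ there are $\bar x$ and a proximal supergradient $q$ of $w$ at $\bar x$ such that*
$$|\bar x|<\eta,\qquad \emptyset\ne Y(\bar x)\subset\eta\mathbb B,\qquad \langle q,a\rangle>0\quad\forall a\in F\setminus\{0\}. \tag{7}$$

The set $E_j=\{x\in x_j-F:y_j\in\partial\psi(x)\}$ is closed and convex and contains $x_j$. Its diameter tends to zero, since otherwise a limit would give $0\in\partial\psi(-a)$ for some nonzero $a\in F$. Fix $j$ so large that $E_j$ and $y_j$ lie in the open ball of radius $\eta$.

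Suppose that $x\in U\cap(x_j-F)$, $y\in\partial\psi(x)$ and $\langle p_0,y\rangle\ge\langle p_0,y_j\rangle$. By (6), $y_j-y\in\mathbb R_+b_0$, so $\langle y_j-y,x_j-x\rangle=0$. Both subgradient inequalities between $x$ and $x_j$ are then equalities. It follows that $y\in\partial\psi(x_j)$, that is, $y=y_j$.

Let $\hat x$ minimize $\langle\bar b,\cdot\rangle$ on $E_j$. The preceding paragraph shows that $Y(\hat x)=\{y_j\}$ and that $w(\hat x-a)<w(\hat x)$ for all small nonzero $a\in F$. Apply Proposition 2.1 at $\hat x$ with $\Sigma=-\tau(K_1\cap F)$ and tolerance $\tau$, and let $\tau\downarrow0$. We obtain points $\bar x\to\hat x$ with $\liminf w(\bar x)\ge w(\hat x)$, at which $w$ has proximal supergradients that are positive on $F\setminus\{0\}$. By (5), the sets $Y(\bar x)$ stay bounded and cluster only at $y_j$. This proves (7).

*Step 5: for $\bar x$ as in (7), there is $a\in K_1$ such that*
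$$w(\bar x-a)=w(\bar x),\qquad \langle e,y\rangle\ge-\eta|e|\quad\forall y\in Y(\bar x-a). \tag{8}$$

Since $w$ is bounded above, we can choose $L$ so that $\omega(d)=\langle q,d\rangle+L|d|^2$ satisfies
$$w(\bar x+d)-\omega(d)<w(\bar x)\qquad(0<|d|\le\rho). \tag{9}$$
For small $\varepsilon\ge0$ and $|\xi|<2\rho$, put $p_\varepsilon=p_0-\varepsilon e$ and
$$\mu_\varepsilon(\xi)=\sup\{\langle p_\varepsilon,y\rangle-\omega(d):|d|\le\rho,\ y\in\partial\psi(\xi+d)\}.$$
By (5), $\mu$ is upper semicontinuous in $(\varepsilon,\xi)$, and finite suprema are attained.

Let $q'$ be a supergradient of $\mu_\varepsilon$ at $\xi$, and let $(d,y)$ be a maximizer. Keeping $d$ fixed while $\xi$ varies shows that $(q',p_\varepsilon)$ is an inner normal at $(\xi+d,y)$. If $|d|<\rho$, keeping $\xi+d$ and $y$ fixed shows that $q'=\nabla\omega(d)$.

For small $\varepsilon>0$ we have $p_\varepsilon\notin K\cup(-K)$. By (C1), $\mu_\varepsilon$ has no supergradient in $\operatorname{int}K^*$. Proposition 2.1 with $\Sigma=-K_1$ therefore gives $a_\varepsilon\in K_1$ with
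$$\mu_\varepsilon(\bar x-a_\varepsilon)\ge\mu_\varepsilon(\bar x)\ge w(\bar x)-\varepsilon\eta|e|.$$
A cluster point $a$ of $a_\varepsilon$, as $\varepsilon\downarrow0$, satisfies $\mu_0(\bar x-a)\ge w(\bar x)$.

Let $J=[\bar x-a,\bar x]$. Since $w$ is $K$-increasing, (9) gives
$$w(\xi+d)-\omega(d)<w(\bar x)\qquad(\xi\in J,\ 0<|d|\le\rho).$$
Hence $w(\bar x-a)\ge w(\bar x)$. By monotonicity, $w=\mu_0=w(\bar x)$ on $J$, and every maximizer for $\mu_0$ on $J$ has $d=0$.

Let $\varepsilon_i\downarrow0$ and $\xi_i\to\xi\in J$. Testing with $d=\xi-\xi_i$ and $y\in Y(\xi)$, and using upper semicontinuity, we get $\mu_{\varepsilon_i}(\xi_i)\to w(\bar x)$. By (5), the corresponding maximizers are bounded, and they cluster in $\{0\}\times Y(\xi)$. Any supergradients $q_i$ of $\mu_{\varepsilon_i}$ at $\xi_i$ thus converge to $q$.

We claim that $q_i\in K^*$ for large $i$. Since $\langle q,p_0\rangle>0$, we have $q_i\notin-K^*$. If $q_i\notin K^*$ infinitely often, (C2) yields in the limit unit vectors $a'\in K$ and $b'\in K^*$ with
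$$\langle a',b'\rangle=\langle q,a'\rangle=\langle p_0,b'\rangle=0.$$
Then $b'=b_0$ and $a'\in F$, contrary to (7).

By compactness of $J$, for small $\varepsilon>0$ all supergradients of $\mu_\varepsilon$ near $J$ lie in $K^*$. Consequently $\mu_\varepsilon(\bar x-a)\le\mu_\varepsilon(\bar x)$. Take $y\in Y(\bar x-a)$ and a maximizer $(d_\varepsilon,y_\varepsilon)$ for $\mu_\varepsilon(\bar x)$. Using (9), we obtain
$$w(\bar x)-\varepsilon\langle e,y\rangle\le\mu_\varepsilon(\bar x-a)\le\mu_\varepsilon(\bar x)\le w(\bar x)-\varepsilon\langle e,y_\varepsilon\rangle .$$
The vectors $y_\varepsilon$ cluster in $Y(\bar x)\subset\eta\mathbb B$, so (8) follows.

*Step 6: conclusion.* Let $\eta\downarrow0$. Then $w(\bar x)\to0$, and the vectors $y$ in (8) stay bounded by (5). In the limit we obtain $a\in K_1$ and $y\in\partial\psi(-a)$ with $\langle p_0,y\rangle=0$ and $\langle e,y\rangle\ge0$. Letting $j\to\infty$ in (6) with $x=-a$ shows that $-y\in\mathbb R_+b_0$. Since $\langle e,b_0\rangle>0$, we get $y=0$. This contradicts (4). □

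## 3. Optimality Conditions for Mathematical Programming Problems

Let $z_0\in\Omega\subset\mathbb R^n$, and let $f$ be $C^{1,1}$ near $z_0$. We consider
$$(P)\qquad\text{Minimize } f(z)\quad\text{subject to } z\in\Omega .$$
The set $\Omega$ is arbitrary; in [17] it is $\{z:\mathcal H(z)=0,\ \mathcal F(z)\in\mathcal D\}$. The point $z_0$ is a *strict local minimizer of order 2* if $f(z)\ge f(z_0)+\rho|z-z_0|^2$ for some $\rho>0$ and all $z\in\Omega$ near $z_0$.

For a function $g$ with $\nabla g(z_0)=\nabla f(z_0)$, define
$$\theta(v)=\liminf\frac{2\langle\nabla f(z_0),v'\rangle}{t},\qquad \Delta_g(v)=\liminf\frac{2\,[g(z_0+tv')-g(z_0)]}{t^2}.$$
Both limits are taken as $t\downarrow0$ and $v'\to v$ with $z_0+tv'\in\Omega$. They equal $+\infty$ if $v$ is not tangent to $\Omega$. The function $\theta$ is the second subderivative of $\delta_\Omega$ at $z_0$ for $-\nabla f(z_0)$, and it accounts for the curvature of the constraints.

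If $z_0$ is a local minimizer of $g$ on $\Omega$, then $\Delta_g\ge0$. It is a strict local minimizer of order 2 if and only if $\Delta_g(v)>0$ for all $v\ne0$ [15, Theorem 13.24].

### 3.1. Conditions Based on the Generalized Hessian

**Theorem 3.1.** *The following assertions are equivalent.*

(a) *The positivity test holds:*
$$\theta(v)+\langle z^*,v\rangle>0\qquad\forall v\ne0,\ \forall z^*\in\partial_S^2f(z_0)(v). \tag{10}$$

(b) *The point $z_0$ is a strict local minimizer of order 2 on $\Omega$ for every $C^{1,1}$ function $g$ with $\nabla g(z_0)=\nabla f(z_0)$ and $\partial_C^2g(z_0)=\partial_C^2f(z_0)$.*

*If all sets $\partial_S^2f(z_0)(v)$ are convex, the equivalence remains true with $\partial_S^2$ in place of $\partial_C^2$ in* (b).

*Proof.* The Taylor formula of [7] and (1) give
$$\Delta_g(v)\ge\theta(v)+\min\{\langle z^*,v\rangle:z^*\in\partial_S^2g(z_0)(v)\}.$$
By (1), the minimum is the same for $f$ and for $g$ in either version of (b). Thus (a) implies both versions.

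If (a) fails, there are $v\ne0$ and $M\in\mathcal M=\partial_C^2f(z_0)$ with $\theta(v)+\langle Mv,v\rangle\le0$. Choose feasible points $z_0+\tau_kv_k$ realizing $\theta(v)$. After passing to a subsequence, Lemma 2.2 applies with $t_k=\tau_k|v_k|$ and gives a function $g_0$. Put
$$g(z_0+x)=\langle\nabla f(z_0),x\rangle+g_0(x).$$
Then $\Delta_g(v)\le\theta(v)+\langle Mv,v\rangle\le0$, so (b) fails. If $\partial_S^2f(z_0)$ has convex values, (1) shows that $\partial_S^2g(z_0)=\partial_S^2f(z_0)$. □

**Remark 3.2.** Every sufficient condition for a strict local minimizer of order 2 that depends on $f$ only through $\nabla f(z_0)$ and $\partial_C^2f(z_0)$ implies (10). This applies to conditions of the type considered in [8,17], whichever tangent sets or asymptotic cones describe the constraints. Any improvement based on $\partial_S^2f(z_0)$ must use the nonconvexity of its values.

### 3.2. The Rigidity Theorem

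Let $A$ be a symmetric matrix, $\kappa\neq0$, $B:\mathbb R^n\to\mathbb R^m$ a linear surjection, and $K\subset\mathbb R^m$ a proper cone. Put
$$h(x)=\tfrac12\langle Ax,x\rangle+\tfrac\kappa2d_K^2(Bx). \tag{11}$$
By (2), $\partial_S^2h(0)$ is also the symmetric second-order subdifferential at $z_0$ of the penalty function $\varphi+\frac\kappa2d_K^2\circ\Phi$. Here $\varphi$ and $\Phi$ are $C^2$, $\Phi(z_0)=0$, $\nabla\Phi(z_0)=B$ and $\nabla^2\varphi(z_0)=A$.

**Theorem 3.3.** *Let $h$ be given by (11) with $m\ge2$, and let $g$ be $C^{1,1}$ near $z_0$.*

(a) *If $\partial_S^2g(z_0)=\partial_S^2h(0)$, there is $\sigma\in\{1,-1\}$ such that*
$$g(z_0+x)=g(z_0)+\langle\nabla g(z_0),x\rangle+h(\sigma x)+o(|x|^2).$$

(b) *For each $\varepsilon>0$ there is $\delta>0$, depending only on $h$ and $\varepsilon$, with the following property. If the Hausdorff distance between $\mathcal G(g,z_0)$ and $\mathcal G(h,0)$ is at most $\delta$, then for some $\sigma\in\{1,-1\}$,*
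$$\limsup_{x\to0}\frac{|g(z_0+x)-g(z_0)-\langle\nabla g(z_0),x\rangle-h(\sigma x)|}{|x|^2}\le\varepsilon .$$

*Proof.* Assertion (a) follows from (b) by letting $\varepsilon\downarrow0$. To prove (b), we may assume that $z_0=0$ and that $g$ and its gradient vanish there.

Subtract $\frac12\langle Ax,x\rangle$, divide by $\kappa$, and make a linear change of variables. These operations transform the sets $\mathcal G$ by a fixed homeomorphism. We may therefore assume that $h(x)=\phi_K(x')$, where $x'$ consists of the first $m$ coordinates of $x$. We identify $\mathbb R^m$ with $\mathbb R^m\times\{0\}$.

Let $g_j$ be any sequence with $\mathcal G(g_j,0)\to\mathcal G(h,0)$ in the Hausdorff distance. It suffices to find $\rho_j>0$ such that, after reflecting some of the $g_j$,
$$\sup_{0<|x|\le\rho_j}\frac{|g_j(x)-h(x)|}{|x|^2}\to0. \tag{12}$$

Fix $\bar p\in\operatorname{int}K$ and $\bar q\in\operatorname{int}K^*$ such that $\bar v=\bar p+\bar q$ is a unit vector. Choose $\alpha>0$ with
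$$\langle\bar q,a\rangle>\alpha|a|\quad(a\in K\setminus\{0\}),\qquad \langle\bar p,b\rangle>\alpha|b|\quad(b\in K^*\setminus\{0\}).$$
By Lemma 2.4(b), there are $(v_j,q_j)\in\mathcal G(g_j,0)$ converging to $(\bar v,\bar q)$. Replacing $g_j$ by $g_j(-\,\cdot)$ where necessary, we may assume that
$$q_j\in\partial^+\langle v_j,\nabla g_j\rangle(0). \tag{13}$$
Choose $\rho_j>0$ so that $\mathcal G(g_j,z)\subset\mathcal G(g_j,0)+j^{-1}\mathbb B$ for $|z|\le(j+1)\rho_j$. The gradients $\nabla g_j$ have a common Lipschitz constant $\Lambda$ on these balls.

*Step 1: blow-up limits.* For $|z_j|\le\rho_j$ and $0<r_j\le\rho_j$, put
$$u_j(x)=\frac{g_j(z_j+r_jx)-g_j(z_j)-r_j\langle\nabla g_j(z_j),x\rangle}{r_j^2},\qquad|x|\le j.$$
By the Arzelà–Ascoli theorem, each subsequence has a further subsequence converging in $C^1_{\rm loc}(\mathbb R^n)$. Call any such limit $u$ a *blow-up limit*.

Let $q$ be a supergradient of $\langle v,\nabla u\rangle$ at some point, with $|v|=1$. It is the gradient of a $C^1$ function touching $\langle v,\nabla u\rangle$ strictly from above there [15, Proposition 8.5]. By locally uniform convergence, $q$ is a limit of supergradients of $\langle v,\nabla u_j\rangle$ at nearby points. The choice of $\rho_j$ then gives
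$$q\in\partial_S^2h(0)(v)=\partial_S^2\phi_K(0)(v')\times\{0\}.$$

In particular, almost everywhere $\nabla^2u$ has range in $\mathbb R^m$ and lies between $0$ and $I$. Since $\nabla u(0)=0$, the function $u$ depends only on $x'$. It is the Moreau envelope of a convex function $\psi$ on $\mathbb R^m$ with $\min\psi=\psi(0)=0$. By (3) and Lemma 2.4(a), every inner normal of $\psi$ is $K$-compatible.

*Step 2: an inequality that identifies $h$.* Denote by $I(g,z,r)$ the property
$$\langle\bar v,\nabla g(z+x)-\nabla g(z)\rangle\le\langle\bar q,x\rangle+\alpha|x|\qquad\forall\,|x|\le r. \tag{14}$$
We claim that a blow-up limit $u$ satisfying $I(u,0,1)$ equals $h$.

The sets $\operatorname{argmin}\psi$ and $\partial\psi(0)$ are convex and contain $0$, so it suffices to check (4) for vectors of length at most one. If $a\in K$ and $0\in\partial\psi(-a)$, then $\nabla u(-a)=0$. Inequality (14) gives $\langle\bar q,a\rangle\le\alpha|a|$, so $a=0$. If $b\in K^*\cap\partial\psi(0)$, then $\nabla u(b)=b$. Inequality (14) gives $\langle\bar p,b\rangle\le\alpha|b|$, so $b=0$. Lemma 2.5 now yields $\psi=\delta_K$, and hence $u=h$.

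*Step 3: propagation to a fixed radius.* We claim that, for all large $j$ and all $|z|\le\rho_j$, if $I(g_j,z,r)$ holds for some $r>0$, then it holds for $r=\rho_j$.

Otherwise, along a subsequence, there are points $z_j$ with $|z_j|\le\rho_j$ for which the largest admissible radius $r_j$ lies in $(0,\rho_j)$. By continuity, equality holds in (14) at some $x$ with $|x|=r_j$. A corresponding blow-up limit satisfies $I(u,0,1)$ with equality at a unit vector. By Step 2, $u=h$. This is impossible, because $\langle\bar v,\nabla h(x)\rangle\le\langle\bar q,x\rangle$ by Lemma 2.4(b).

*Step 4: conclusion.* For large $j$ we have $|q_j-\bar q|+\Lambda|v_j-\bar v|<\alpha/2$. By (13), there are points $z$ arbitrarily close to $0$ at which $\langle v_j,\nabla g_j\rangle$ has a supergradient within $\alpha/4$ of $q_j$. At each of them, $I(g_j,z,r)$ holds for some $r>0$, and therefore for $r=\rho_j$. Letting $z\to0$ gives $I(g_j,0,\rho_j)$.

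By Step 2, every blow-up limit with $z_j=0$ now equals $h$. Since the radii $r_j\le\rho_j$ are arbitrary, (12) follows. □

**Remark 3.4.** The reflection cannot be removed, because $h$ and $h(-\,\cdot)$ have the same symmetric second-order subdifferential at $0$. If $\partial^2g(z_0)=\partial^2h(0)$, then both parts of $\partial_S^2$ agree, (13) holds without reflection, and $\sigma=1$.

The restriction $m\ge2$ is also necessary. For $m=1$, the sets $\partial_S^2h(0)(v)$ are segments. Lemma 2.2 then gives a function with the same subdifferential that equals a quadratic form on a sequence of shrinking spheres, whereas $h$ is not a quadratic form.

For an arbitrary closed convex cone $K$, the function $d_K^2$ is a quadratic form plus the squared distance from an orthogonal projection of the variable to a proper cone. The theorem therefore applies whenever $\dim K-\dim(K\cap(-K))\ge2$.

### 3.3. Second-Order Necessary and Sufficient Conditions

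**Theorem 3.5.** *Suppose that $\partial_S^2f(z_0)=\partial_S^2h(0)$, where $h$ is given by (11) with $m\ge2$.*

(a) *If $z_0$ is a local minimizer for $(P)$, there is $\sigma\in\{1,-1\}$ such that $\theta(v)+2h(\sigma v)\ge0$ for all $v$.*

(b) *The condition*
$$\theta(v)+2\min\{h(v),h(-v)\}>0\qquad\forall v\ne0 \tag{15}$$
*holds if and only if $z_0$ is a strict local minimizer of order 2 on $\Omega$ for every $C^{1,1}$ function $g$ with $\nabla g(z_0)=\nabla f(z_0)$ and $\partial_S^2g(z_0)=\partial_S^2f(z_0)$. Under (15), the conclusion also holds for every $C^{1,1}$ function $g$ with this gradient and with $\mathcal G(g,z_0)$ sufficiently close to $\mathcal G(f,z_0)$.*

(c) *Suppose that $\theta$ is even. Then $\theta+2h\ge0$ is necessary for local minimality. Moreover, $z_0$ is a strict local minimizer of order 2 for $(P)$ if and only if $\theta(v)+2h(v)>0$ for all $v\ne0$.*

*Proof.* For every $g$ with the same gradient and subdifferential as $f$, Theorem 3.3(a) gives $\Delta_g(v)=\theta(v)+2h(\sigma v)$, with $\sigma$ independent of $v$. This proves (a), (c) and the sufficiency of (15).

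Both signs occur, as shown by
$$g_\pm(z_0+x)=\langle\nabla f(z_0),x\rangle+h(\pm x).$$
This proves the converse in (b). Under (15), $g_+$ and $g_-$ grow quadratically on $\Omega$ with a common constant $\rho>0$. Theorem 3.3(b) with $\varepsilon<\rho$ gives the last assertion of (b). □

**Remark 3.6.** For $\kappa>0$, the least value of $\langle z^*,v\rangle$ on $\partial_S^2h(0)(v)$ is $\langle Av,v\rangle$. Conditions (10) and (15) thus become, respectively,
$$\theta(v)+\langle Av,v\rangle>0\qquad\text{and}\qquad\theta(v)+\langle Av,v\rangle+\kappa\,d^2_{K\cup(-K)}(Bv)>0 .$$
The last term is the information lost by convexification. It vanishes identically exactly when $m=1$.

The hypothesis of (c) holds if $\Omega=\{\mathcal H=0\}$, where $\mathcal H$ is $C^2$, $\nabla\mathcal H(z_0)$ is surjective, and $\nabla f(z_0)+\nabla\mathcal H(z_0)^T\lambda=0$. Indeed, expanding $\mathcal H(z_0+tv')=0$ gives
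$$\theta(v)=\langle\lambda,\nabla^2\mathcal H(z_0)vv\rangle\quad\text{on }\ker\nabla\mathcal H(z_0), \tag{16}$$
and $\theta=+\infty$ elsewhere. In this case the necessary and the sufficient condition differ only in the strictness of one inequality. In [8,17] they also differ by "some $z^*$" against "every $z^*$".

## 4. Example and Application

### 4.1. An Example

**Example 4.1.** Let $\Omega=\mathbb R^2$, $z_0=0$, $t^+=\max\{0,t\}$, and
$$f(z)=\tfrac12z_1^2+2z_1z_2+\tfrac12z_2^2+2(z_1^+)^2+2(z_2^+)^2 .$$
This is (11) with $A=\begin{pmatrix}1&2\\2&1\end{pmatrix}$, $B=I$, $K=\mathbb R^2_-$ and $\kappa=4$. Here $\theta=0$. The generalized Hessian sends $v$ to the rectangle
$$Av+\{(4s_1v_1,4s_2v_2):s_1,s_2\in[0,1]\}.$$
The set $\partial_S^2f(0)(v)$ is this rectangle if $v_1v_2\ge0$, and its boundary if $v_1v_2<0$.

For $v=(1,-1)$ we have $\langle Av,v\rangle=-2$, so (10) fails. By Lemma 2.2 with $M=A$, there is a function with the same gradient and generalized Hessian for which $0$ is not even a local minimizer.

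On the other hand, $f(z)\ge\frac12|z|^2$ when $z_1z_2\ge0$, and
$$f(s,-t)=f(-t,s)=\tfrac12s^2+\tfrac12(2s-t)^2\qquad(s,t\ge0).$$
Thus (15) holds. Every $C^{1,1}$ function with zero gradient and the same symmetric second-order subdifferential at $0$ has a strict local minimizer of order 2 there.

The same separation occurs for every proper cone with $m\ge2$, including the Lorentz and positive semidefinite cones. Take $B=I$ and $A=\bar b\bar b^T-\eta I$, with $\bar b\in\operatorname{int}K^*$ and $\eta>0$ small. Then $A$ is indefinite but positive on $K\setminus\{0\}$. For large $\kappa$, compactness of the sphere gives (15), while (10) fails.

### 4.2. Application to an Optimal Control Problem

Let $z=(x_0,\dots,x_N,u_0,\dots,u_{N-1})$. We consider the discrete control problem in which mixed constraints $\gamma_k(x_k,u_k)\le0$ are penalized. It consists of minimizing
$$f(z)=\sum_{k=0}^{N-1}\ell_k(x_k,u_k)+\ell_N(x_N)+\frac\kappa2\sum_{k=0}^{N-1}\big(\gamma_k(x_k,u_k)^+\big)^2$$
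subject to
$$x_0=c,\qquad x_{k+1}=\varphi_k(x_k,u_k)\quad(k=0,\dots,N-1). \tag{17}$$
Here $\kappa>0$, and $\ell_k,\gamma_k,\varphi_k$ are $C^2$. Write (17) as $H(z)=0$. The derivative of $H$ is surjective, since it is block triangular in the states with identity diagonal blocks.

Let $\bar z$ be admissible, with $\nabla f(\bar z)+\nabla H(\bar z)^T\lambda=0$. Regard each $\gamma_k$ as a function of $z$, put $I=\{k:\gamma_k(\bar z)=0\}$, and assume that $\nabla\gamma_k(\bar z)\neq0$ for $k\in I$. Let $f_0$ be $f$ with the penalty terms indexed by $I$ removed. It is $C^2$ near $\bar z$. On $V=\ker\nabla H(\bar z)$, define
$$Q(v)=\langle\nabla^2(f_0+\langle\lambda,H\rangle)(\bar z)v,v\rangle,\qquad Q_+(v)=Q(v)+\kappa\sum_{k\in I}\big(\langle\nabla\gamma_k(\bar z),v\rangle^+\big)^2 .$$
Let $\mathcal C$ be the class of all $C^{1,1}$ objectives with the same gradient and symmetric second-order subdifferential at $\bar z$ as $f$.

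**Theorem 4.2.** (i) *Suppose that $|I|\ge2$, and let $\tilde f\in\mathcal C$. If $\bar z$ is a local minimizer of $\tilde f$ subject to (17), then $Q_+\ge0$ on $V$. It is a strict local minimizer of order 2 if and only if $Q_+>0$ on $V\setminus\{0\}$.*

(ii) *Suppose that $I=\{k\}$, that $Q$ takes a negative value on $V$, and that $Q+\kappa\langle\nabla\gamma_k(\bar z),\cdot\rangle^2$ is positive definite on $V$. Then $\bar z$ is not a local minimizer for $f$, but it is a strict local minimizer of order 2 for some $\tilde f\in\mathcal C$.*

*Proof.* (i) The gradients $\nabla\gamma_k(\bar z)$, $k\in I$, are linearly independent because they involve different stages. By (2), $\partial_S^2f(\bar z)=\partial_S^2h(0)$, where $A=\nabla^2f_0(\bar z)$, $K=\mathbb R_-^{|I|}$, and the rows of $B$ are these gradients. By (16), $\theta$ is even and $\theta+2h=Q_+$ on $V$. Theorem 3.5(c), applied to $\tilde f$, proves the assertion.

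(ii) Choose $v\in V$ with $Q(v)<0$, and fix its sign so that $\langle\nabla\gamma_k(\bar z),v\rangle\le0$. Then $\Delta_f(v)=Q_+(v)<0$.

Define $\chi$ by $\chi(0)=\chi'(0)=0$, with $\chi''=0$ on the intervals $[2^{-i},2^{-i}+4^{-i}]$, $i\ge1$, and $\chi''=1$ elsewhere. Then $\chi(t)=\frac12t^2+O(|t|^3)$. The endpoints of these intervals show that $\partial_S^2\chi(0)(s)=[0,1]s$, which is also the value for $\frac12(t^+)^2$. By (2), $\tilde f=f_0+\kappa\,\chi\circ\gamma_k$ belongs to $\mathcal C$. Finally,
$$\Delta_{\tilde f}=Q+\kappa\langle\nabla\gamma_k(\bar z),\cdot\rangle^2\quad\text{on }V,$$
and $\Delta_{\tilde f}=+\infty$ elsewhere. Hence $\bar z$ is a strict local minimizer of order 2 for $\tilde f$. □

**Remark 4.3.** In [17, Theorem 4.2], only one stage cost may fail to be $C^2$. Part (ii) shows that, with one scalar penalty kink, no condition based on the gradient and $\partial_S^2f(\bar z)$ can always decide minimality. Part (i) shows that, with two or more kinks, these same data decide strict local minimality of order 2.
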